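\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\J}{\mathcal{J}}

\title{Maximum likelihood in a percolation model with colouring:\\ two colours against three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seeds of several colours fall on the vertices of a graph and spread over the clusters of a bond percolation. Only the resulting colours are observed. Beck and M\'elyk\'uti introduced this model for cross-contamination in digital PCR. They left open how to compute its likelihood and how to obtain confidence intervals.

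We prove that if no vertex shows more than two colours, then the hidden edges satisfy an Efron--Stein inequality with constant $2/\lambda+1/\mu$. Here $\lambda$ is the least seeding probability, $\mu$ is the edge probability, and the graph is arbitrary. The likelihood can therefore be approximated in polynomial time. On lattices with two colours, the colour field is Gibbsian and maximum likelihood is asymptotically normal and efficient at every parameter value, critical and supercritical values included. Efficiency and computability persist when further sparse colours are added. The number two is sharp: with three colours and vertex-dependent seeding, even approximating the likelihood within an exponential factor is NP-hard.
\end{abstract}

\section{Seeded percolation with hidden edges}\label{s:intro}

Let $G=(I,I_2)$ be a finite simple graph with $n_I$ vertices and $n_p$ edges. Each edge is open with probability $\mu$. Vertex $i$ receives a seed of colour $\ell\in\{1,\dots,n_c\}$ with probability $\lambda_i^\ell$. All these choices are independent, and all the probabilities lie in $[\delta,1-\delta]$ for some $\delta>0$. Write $\omega$ for the set of open edges, $C(i)$ for the open cluster of $i$, and $X_i$ for the set of colours seeded at $i$. The data are the colour sets
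\[
Y_i:=\bigcup_{j\in C(i)}X_j\qquad(i\in I).
\]
Neither $\omega$ nor $X$ is observed. We call the seeding \emph{uniform} if $\lambda_i^\ell=\lambda^\ell$ for all $i$. The parameter is then $\theta=(\lambda^1,\dots,\lambda^{n_c},\mu)$.

The uniform model on the triangular lattice is due to Beck and M\'elyk\'uti~\cite{BM}, who denote these data by $\widetilde Y$. Vertices are wells on a chip, colours are DNA species, and $\mu$ is the contamination rate. They proved that a simulated moment estimator is consistent for subcritical $\mu$, assuming identifiability. They could not quantify its error. They also proposed maximum likelihood, but could compute the probability of a coloured patch only when the patch is a chain.

The difficulty lies in the law of $\omega$ given $Y$. Under this law, every cluster in a patch must find seeds of all the colours of that patch. We show that two such requirements cannot create long-range order, whereas three can. The results are stated in Section~\ref{s:results} and proved in four steps.

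First, we construct a reversible dynamics which consults one colour to open an edge and the other colour to close it. The discrete Bochner method~\cite{BCDP} shows that its spectral gap is at least one (Section~\ref{s:var}).

Second, on a lattice this gap gives exponential decay of correlations, uniformly in the data (Section~\ref{s:corr}).

Third, this decay controls the derivatives of the log-likelihood and leads to the asymptotics of its maximiser (Section~\ref{s:mle}).

Fourth, we encode three-dimensional matching with three colours (Section~\ref{s:three}).

Section~\ref{s:disc} discusses earlier work and the cases that remain open.

\section{Likelihood and main results}\label{s:results}

Fix data $y$. Delete the edges $ij$ with $y_i\ne y_j$, which must be closed, and let $n_{\ne}(y)$ be their number. The components of the remaining graph are the \emph{patches}. A patch $A$ has a colour set $y_A$ and an edge set $E(A)$. For $C\subseteq I$ and $\omega\subseteq E(A)$, put
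\[
q_\ell(C):=\prod_{i\in C}(1-\lambda_i^\ell),\qquad
f_\ell(\omega):=\prod_{C\text{ cluster of }(A,\omega)}\big(1-q_\ell(C)\big).
\]
Summing over the seeds gives the likelihood
\begin{align}
p(y)&:=\P(Y=y)=(1-\mu)^{n_{\ne}(y)}\prod_A\Big(R(A)\prod_{\ell\notin y_A}q_\ell(A)\Big),\label{e:lik}\\
R(A)&:=\sum_{\omega\subseteq E(A)}\mu^{|\omega|}(1-\mu)^{|E(A)\setminus\omega|}\prod_{\ell\in y_A}f_\ell(\omega).\label{e:R}
\end{align}
The polynomial $R(A)$ is the generating function sought in~\cite{BM}. It equals one for a blank patch.

Let $\pi_y$ be the law of $\omega$ given $Y=y$. Under $\pi_y$ the patches are independent, with weights given by the summands of~\eqref{e:R}. We write $\E_y$, $\Var_y$ and $\Cov_y$ for moments under $\pi_y$. The symbols $\Var_e$ and $\Cov_e$ mean that we condition in addition on all edges other than $e$.

Call a vertex \emph{heavy} if it shows at least three colours, and call $y$ \emph{light} if it has no heavy vertex. For $n_c\le2$ all data are light.

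\begin{thm}\label{th:var}
Let $G$ be any finite graph, let $y$ be light, and let $\lambda:=\min_{i,\ell}\lambda_i^\ell$. Every function $F$ of the edges satisfies
\begin{equation}\label{e:ES}
\Var_y F\le K\sum_{e\in I_2}\E_y[\Var_eF],\qquad K:=\frac2\lambda+\frac1\mu.
\end{equation}
Moreover, a randomised algorithm computes $p(y)$ within a factor $\mathrm e^{\pm\varepsilon}$, with probability at least $3/4$, in a number of operations polynomial in $n_I$, $1/\delta$ and $1/\varepsilon$.
\end{thm}

For independent edges, \eqref{e:ES} holds with $K=1$ and is the Efron--Stein inequality. Conditioning on the data thus costs a factor which does not depend on the size or shape of the patches, or on the degrees.

For estimation, let $L$ be the triangular lattice or $\mathbb Z^d$ with $d\ge2$. Let $D$ be its degree and $p_c$ its critical probability. We take $G$ to be induced by finite sets $I\subset L$ with $n_I\to\infty$ and $|\Delta I|/n_I\to0$, where $\Delta I$ is the exterior vertex boundary. The seeding is uniform, $\Theta:=[\delta,1-\delta]^{n_c+1}$, and the true value $\theta_0$ is interior to $\Theta$. The subscript $0$ refers to the law under $\theta_0$. Put
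\[
\Lambda(\theta):=\log p_\theta(Y),\qquad \J:=-\E_0\nabla^2\Lambda(\theta_0),\qquad
\hat\theta\in\mathop{\mathrm{arg\,max}}_{\theta\in\Theta}\Lambda(\theta).
\]

\begin{thm}\label{th:mle}
Suppose either that $n_c\le2$, or that for some numbering of the colours $\theta_0$ satisfies
\begin{equation}\label{e:sparse}
\mu<p_c\quad\text{and}\quad D\,(\lambda^3+\dots+\lambda^{n_c})\,\E_\mu|C|^2<1,
\end{equation}
where $C$ is the cluster of a vertex in $L$. Then the following hold.
\begin{enumerate}
\item The eigenvalues of the Fisher information $\J$ are of order $n_I$. The normalised score $Z:=\J^{-1/2}\nabla\Lambda(\theta_0)$ converges in law to $N(0,\mathrm{Id})$, and for every fixed $t$,
\begin{equation}\label{e:LAN}
\Lambda(\theta_0+\J^{-1/2}t)-\Lambda(\theta_0)=t\cdot Z-|t|^2/2+o_\P(1).
\end{equation}
\item $\J^{1/2}(\hat\theta-\theta_0)=Z+o_\P(1)$, and $2\big(\Lambda(\hat\theta)-\Lambda(\theta_0)\big)$ converges in law to $\chi^2_{n_c+1}$.
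\item A randomised algorithm returns $\tilde\theta=\hat\theta+o_\P(n_I^{-1/2})$. With probability tending to one, its running time is polynomial in $n_I$.
\end{enumerate}
\end{thm}

Part~1 is local asymptotic normality. Part~2 then says that $\hat\theta$ is efficient in the sense of H\'ajek and Le~Cam, and it supplies confidence regions. For $n_c\le2$ there is no restriction on the phase.

Condition~\eqref{e:sparse} leaves $\lambda^1$ and $\lambda^2$ free. On the triangular lattice with $\mu\le0.06$, comparison with the $6$-regular tree gives $\E_\mu|C|^2<3.3$. For three colours, \eqref{e:sparse} then holds whenever the least seeding probability is at most $0.05$. This covers all four parameter vectors used in the estimation experiments of~\cite{BM}.

\begin{thm}\label{th:hard}
There is a fixed rational $\mu>0$ for which the conclusions below hold in each of these models:
\begin{description}
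\item[(a)] three colours, with $\lambda_i^\ell\in\{\mu/2,1-\mu/2\}$;
\item[(b)] a suitable fixed number of colours, all seeded uniformly with one suitable fixed probability.
\end{description}
Let $G$ have maximum degree three and let $y$ show every colour at every vertex. It is NP-hard to approximate $p(y)$ within a factor $2^{n_I}$. There are also arbitrarily large such instances in which the inequality in~\eqref{e:ES} fails with $K=2^{n_I}$.
\end{thm}

\section{Variance inequality for the hidden edges}\label{s:var}

Let $E$ be a finite set of edges, let $g,h$ be positive functions on its subsets, and let $\pi$ be the probability measure proportional to $gh$. For distinct $e,e'\in E$, define
\[
r_e(\omega):=\frac{g(\omega\cup\{e\})\,h(\omega\setminus\{e\})}{g(\omega)h(\omega)},\qquad
r_{ee'}(\omega):=\frac{g(\omega\cup\{e,e'\})\,h(\omega\setminus\{e,e'\})}{g(\omega)h(\omega)}.
\]
Set $r_{ee}:=0$ and $Q_\omega(e,e'):=r_er_{e'}-r_{ee'}$.

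If one of $e,e'$ is open and the other closed, then $Q_\omega(e,e')=0$. Hence $Q_\omega$ splits into a block $Q^+_\omega$ on the closed edges, which involves only $g$, and a block $Q^-_\omega$ on the open edges, which involves only $h$. This splitting lets us treat two colours separately.

We write $\nabla_eF(\omega)$ for the change in $F$ when $e$ is flipped, and $\succeq$ for the order of quadratic forms.

\begin{lem}\label{l:bochner}
If $Q^+_\omega\succeq\diag(r_e)_{e\notin\omega}$ and $Q^-_\omega\succeq0$ for all $\omega$, then
\[
\Var_\pi F\le\mathcal E(F):=\E_\pi\sum_{e\notin\omega}r_e(\nabla_eF)^2.
\]
\end{lem}

\begin{lem}\label{l:up}
On any patch, $g=f_\ell$ gives $Q^+_\omega\succeq\diag(r_e)_{e\notin\omega}$.
\end{lem}

\begin{lem}\label{l:down}
On any patch, $h=f_\ell$ gives $Q^-_\omega\succeq0$.
\end{lem}

\begin{proof}[Proof (Lemma~\ref{l:bochner})]
The product $\pi(\omega)r_e(\omega)$ does not depend on the state of $e$. Thus $\mathcal AF:=\sum_er_e\nabla_eF$ generates an irreducible chain which is reversible for $\pi$, and $-\E_\pi[F\mathcal AF]=\mathcal E(F)$.

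Fix $e\ne e'$ and the states of all other edges. The product $\pi(\omega)r_{ee'}(\omega)$ is the same in the four remaining configurations. If $F$ takes the values $F_{00},F_{10},F_{01},F_{11}$ there, then the four values of $\nabla_eF\,\nabla_{e'}F$ add up to
\[
(F_{00}-F_{10}-F_{01}+F_{11})^2.
\]
Therefore $\E_\pi[r_{ee'}\nabla_eF\,\nabla_{e'}F]\ge0$, and
\[
\E_\pi(\mathcal AF)^2\ge\E_\pi\sum_{e,e'}Q_\omega(e,e')\,\nabla_eF\,\nabla_{e'}F\ge\mathcal E(F).
\]
Applied to eigenfunctions, this shows that every nonzero eigenvalue of $-\mathcal A$ is at least one.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{l:up})]
For a cluster $C$, let $k_C:=q_\ell(C)/(1-q_\ell(C))$. Merging a collection of clusters into one multiplies $f_\ell$ by $\prod(1+k_C)-\prod k_C$. In particular,
\begin{equation}\label{e:merge}
\frac{f_\ell(\omega\cup\{e\})}{f_\ell(\omega)}=
\begin{cases}1+k_C+k_{C'}&\text{if $e$ joins distinct clusters $C,C'$,}\\1&\text{otherwise.}\end{cases}
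\end{equation}
We list the entries of $Q^+_\omega-\diag(r_e)$. The row of an edge inside a cluster vanishes. So does the entry of two edges that join disjoint pairs of clusters. If $e$ joins $C$ to $C'$ and $e'$ joins $C$ to a third cluster $C''$, the entry is
\begin{multline*}
(1+k_C+k_{C'})(1+k_C+k_{C''})\\
-(1+k_C)(1+k_{C'})(1+k_{C''})+k_Ck_{C'}k_{C''}=k_C(1+k_C).
\end{multline*}
If both join $C$ to $C'$, including the case $e=e'$, the entry is
\[
r_e^2-r_e=k_C(1+k_C)+k_{C'}(1+k_{C'})+2k_Ck_{C'}.
\]
For a vector $u$, let $u(C,C')$ be its sum over the edges between $C$ and $C'$. The quadratic form at $u$ is then
\[
\sum_Ck_C(1+k_C)\Big(\sum_{C'\ne C}u(C,C')\Big)^2+2\sum_{\{C,C'\}}k_Ck_{C'}\,u(C,C')^2\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof (Lemma~\ref{l:down})]
We use the following theorem of Anari, Liu, Oveis Gharan and Vinzant~\cite{ALOV} and Br\"and\'en and Huh~\cite{BH}. For a matroid on $N$ elements, the polynomial
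\[
\sum_{S\text{ independent}}x_0^{N-|S|}\prod_{e\in S}x_e
\]
is log-concave on the positive orthant.

As in~\cite{BM}, add to $(A,\omega)$ a vertex $\infty$ and a source edge $i\infty$ for every $i\in A$. Take the cographic matroid of this graph. Its independent sets are the edge sets whose removal leaves the graph connected, that is, leaves a source edge in every cluster. Substitute $x_0=1$ and $x_{i\infty}=(1-\lambda_i^\ell)/\lambda_i^\ell$. Up to a constant factor, the polynomial becomes
\[
\sum_{S\subseteq\omega}f_\ell(\omega\setminus S)\prod_{e\in S}x_e.
\]
It is positive at $x=0$, where the Hessian of its logarithm equals $-Q^-_\omega$. By continuity this Hessian is negative semidefinite.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{th:var})]
Let $E$ be the set of edges inside patches. In each patch, assign the factor $f_\ell$ of one colour to $g$ and that of the other colour to $h$. A missing colour contributes the factor $1$, which satisfies either hypothesis of Lemma~\ref{l:bochner}. Multiply over the patches, and multiply $h$ also by $(\mu/(1-\mu))^{|\omega|}$. Then $\pi=\pi_y$.

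Entries of $Q_\omega$ between different patches vanish, and the last factor multiplies $Q^-_\omega$ by a positive constant. So Lemma~\ref{l:bochner} applies, by Lemmas \ref{l:up} and~\ref{l:down}.

Fix all edges but $e$, and let $r^+$ and $r^-$ be the rates at which $e$ opens and closes. By~\eqref{e:merge}, $r^+\le2/\lambda$ and $r^-\le(1-\mu)/\mu$. The conditional contribution of $e$ to $\mathcal E(F)$ is
\[
\frac{r^+r^-}{r^++r^-}(\nabla_eF)^2=(r^++r^-)\,\Var_eF.
\]
This proves~\eqref{e:ES}.

Now consider the Gibbs sampler, which repeatedly resamples a uniformly chosen edge from its conditional law. By~\eqref{e:merge}, the conditional odds that $e\in E$ is open are explicit and lie between $\mu/(1-\mu)$ and $4\delta^{-2}\mu/(1-\mu)$. Each of the two states therefore has conditional probability at least $\beta:=\delta^3/4$. The sampler has nonnegative spectrum, and its spectral gap is at least $1/(Kn_p)$ by~\eqref{e:ES}. Started from $\omega=\emptyset$, it comes within total variation distance $\eta$ of $\pi_y$ in
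\[
\mathcal O\big(Kn_p\,(n_p\log(1/\beta)+\log(1/\eta))\big)
\]
steps.

Order the edges $e_1,\dots,e_{n_p}$ and let $G_j$ retain the first $j$ of them. Then
\[
p^{G_j}(y)=\frac{(1-\mu)\,p^{G_{j-1}}(y)}{\pi^{G_j}_y(e_j\text{ is closed})},\qquad p^{G_0}(y)=\prod_i\P(X_i=y_i).
\]
Each denominator is at least $\beta$, and $y$ is light on each $G_j$. Take $\eta$ to be a small multiple of $\beta\varepsilon/n_p$. By Hoeffding's inequality, polynomially many independent runs estimate all denominators within factors $\mathrm e^{\pm\varepsilon/n_p}$, with probability at least $3/4$.
\end{proof}

\section{Decay of correlations given the data}\label{s:corr}

In this section and the next, $G$ is induced by a finite subset of $L$. Distances are Euclidean, edges have length one, and an edge is located at its midpoint. The letters $B$ and $b$ denote positive constants which may change from line to line. They do not depend on $I$, $y$ or $\theta\in\Theta$. Norms are supremum norms.

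\begin{lem}\label{l:cov}
Let $y$ be light. If $F$ and $H$ depend only on the edge sets $S$ and $T$, respectively, then
\[
|\Cov_y(F,H)|\le B\,\|F\|\,\|H\|\,|S|\,|T|\,\mathrm e^{-b\,\mathrm{dist}(S,T)}.
\]
\end{lem}

\begin{lem}\label{l:site}
Let the seeding be uniform. If $y,y'$ are light and differ at one vertex, then $\log p_\theta(y)-\log p_\theta(y')$ and its $\theta$-derivatives of order at most three are bounded by $B$ on $\Theta$.
\end{lem}

\begin{prop}\label{p:gibbs}
For $n_c\le2$, the colour field on the infinite lattice is Gibbsian in the following sense. The conditional probabilities of $Y_i$ given all other vertices have a version which is at least $b$, and which changes by at most $B\mathrm e^{-bs}$ when the data are altered only beyond distance $s$ from $i$.
\end{prop}

\begin{proof}[Proof (Lemma~\ref{l:cov})]
We combine the spectral gap with finite speed of propagation, in the manner of \cite[Chapter~I]{Liggett}.

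Let $\varphi_e(\omega)$ be the conditional probability that $e=ij$ is open. It is a Lipschitz function of at most two ratios~\eqref{e:merge}, evaluated with $e$ closed. The contribution of $i$ to such a ratio is $k_{C(i)}$ if $j\notin C(i)$, and zero otherwise. Flipping $e'$ can change this contribution only if $C(i)$ contains an endpoint of $e'$ both before and after the flip. Both values are then at most $(1-\delta)^{|e-e'|}/\delta$. The same applies to $j$. Hence, for some $b_0>0$,
\[
\|\nabla_{e'}\varphi_e\|\le B\mathrm e^{-2b_0|e-e'|}.
\]

Let $P_t$ be the semigroup in which every edge is resampled at rate one. Run two copies with the same clocks and uniform variables, from configurations that differ only at $e_0$. If $u_e(t)$ is the probability that they differ at $e$ at time $t$, then
\[
u_e'(t)\le B\sum_{e'}\mathrm e^{-2b_0|e-e'|}u_{e'}(t).
\]
Gr\"onwall's inequality for $\sum_e\mathrm e^{b_0|e-e_0|}u_e(t)$ gives $u_e(t)\le\mathrm e^{B_0t-b_0|e-e_0|}$ for some constant $B_0\ge1$. With $s:=\mathrm{dist}(S,T)$ and $e_0\in T$, it follows that
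\[
\|\nabla_{e_0}P_tF\|\le2\|F\|\,|S|\,\mathrm e^{B_0t-b_0s}.
\]
By reversibility,
\[
\Cov_y(F,H)=\Cov_y(P_tF,H)+\int_0^t\sum_{e\in T}\E_y[\Cov_e(P_vF,H)]\,\mathrm dv.
\]
The first term is at most $\mathrm e^{-t/K}\|F\|\,\|H\|$ in modulus, by~\eqref{e:ES}. The second is at most $\|F\|\,\|H\|\,|S|\,|T|\,\mathrm e^{B_0t-b_0s}$. Choose $t=b_0s/(2B_0)$.
\end{proof}

Let $a_i(y):=\pi_y(\text{all edges at $i$ are closed})$. For light data, $a_i(y)\ge\beta^D$. An isolated vertex shows its own seeds, so
\begin{equation}\label{e:iso}
p^G(y)\,a_i(y)=(1-\mu)^{\deg i}\;\P(X_i=y_i)\;p^{G-i}\big((y_j)_{j\ne i}\big).
\end{equation}

\begin{proof}[Proof (Lemma~\ref{l:site})]
By~\eqref{e:iso}, it suffices to bound the first three derivatives of $a_i(y)$.

Say that a function is \emph{localised at} $j$ if it is bounded by $B$ and, for every $s$, is within $B\mathrm e^{-bs}$ of a function of the edges at distance at most $s$ from $j$. On its support, which does not depend on $\theta$, the measure $\pi_y$ is proportional to $\exp\sum_jH_j$, where
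\[
H_j:=\frac{\deg_\omega j}{2}\log\frac{\mu}{1-\mu}+\sum_{\ell\in y_j}\frac{\log\big(1-(1-\lambda^\ell)^{|C(j)|}\big)}{|C(j)|}.
\]
The last sum and its derivatives decay exponentially in $|C(j)|$. Thus the derivatives of $H_j$ of order at most three are localised at $j$.

Let $F_1,\dots,F_k$, with $2\le k\le4$, be localised at points which form a set of diameter $s>0$. These points split into two nonempty groups at distance at least $s/3$. The joint cumulant is a polynomial in the mixed moments which vanishes when the groups are independent. It is therefore bounded by a constant times the largest absolute covariance between a product from one group and a product from the other. Truncating each function at distance $s/12$ and using Lemma~\ref{l:cov}, we get
\begin{equation}\label{e:cum}
|\cum(F_1,\dots,F_k)|\le B\mathrm e^{-bs}.
\end{equation}
This bound is trivial for $s=0$.

For a partial derivative $\partial$ in $\theta$,
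\[
\partial\,\cum(F_1,\dots,F_k)=\sum_{v=1}^k\cum(F_1,\dots,\partial F_v,\dots,F_k)+\sum_{j\in I}\cum(F_1,\dots,F_k,\partial H_j).
\]
Apply this up to three times to the expectation $a_i(y)$. Every resulting cumulant has one argument localised at $i$. The sums over the other locations are bounded, by~\eqref{e:cum} and the polynomial growth of $L$.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{p:gibbs})]
In a finite graph, \eqref{e:iso} shows that the conditional probability of $y_i$ is proportional to $\P(X_i=y_i)/a_i(y)$. This gives the lower bound.

If $y,y'$ differ only at $j\ne i$, then $\pi_y$ and $\pi_{y'}$ agree after conditioning on $j$ being isolated. That event has probability at least $\beta^D$ under both. Lemma~\ref{l:cov} gives $|a_i(y)-a_i(y')|\le B\mathrm e^{-b|i-j|}$. Summing over $|i-j|>s$ proves the continuity estimate, uniformly in $I$.

By averaging, both estimates hold when we condition only on a finite window containing the ball of radius $s$. As $I\uparrow L$ the colour sets increase to those of the infinite lattice, so these estimates pass to the limit. The conditional probabilities then converge uniformly as the window grows, and their limit is the required version.
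\end{proof}

\section{Asymptotics of the maximum likelihood estimator}\label{s:mle}

We work under the hypotheses of Theorem~\ref{th:mle}, and constants may now depend on $\theta_0$. Let $U_y(i)$ be the component of $i$ in the subgraph induced by the heavy vertices, or the empty set if $i$ is not heavy.

\begin{lem}\label{l:heavy}
$\P_0(|U_Y(i)|\ge s)\le B\mathrm e^{-bs}$ for all $i$ and $s$.
\end{lem}

\begin{lem}\label{l:conc}
For every multi-index with $|\alpha|\le3$,
\[
\E_0\sup_{\theta\in\Theta}|\partial^\alpha\Lambda(\theta)|\le Bn_I,\qquad\sup_{\theta\in\Theta}\Var_0\,\partial^\alpha\Lambda(\theta)\le Bn_I.
\]
\end{lem}

\begin{lem}\label{l:KL}
For large $n_I$ and all $\theta\in\Theta$, $\E_0[\Lambda(\theta_0)-\Lambda(\theta)]\ge b\,n_I|\theta-\theta_0|^2$.
\end{lem}

\begin{proof}[Proof (Lemma~\ref{l:heavy})]
There is nothing to prove if $n_c\le2$. Otherwise call a cluster \emph{marked} if it has a seed of a colour $\ell\ge3$. Every heavy vertex lies in a marked cluster.

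Start a queue with $i$. Repeatedly remove a vertex from it and, unless its cluster is already known, reveal that cluster and its seeds. If the new cluster is marked, append the neighbours of its vertices to the queue. This procedure finds all of $U_Y(i)$.

Given the past, each new cluster is a percolation cluster in a subgraph of $L$, with fresh seeds. So $D|U_Y(i)|$ is dominated by the total progeny of a branching process with offspring $D|C|\mathbf 1\{C\text{ is marked}\}$. The offspring mean is less than one by~\eqref{e:sparse}. Its tail is exponential because $\mu<p_c$ \cite[Chapter~6]{Grimmett}. The total progeny of such a process has an exponential tail.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{l:conc})]
Let $\bar y$ be the light data obtained by making all heavy vertices blank. By~\eqref{e:lik},
\begin{equation}\label{e:split}
\log p_\theta(y)=\log p_\theta(\bar y)+\sum_U\psi_U(\theta,y),
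\end{equation}
where $U$ runs over the heavy components. The term $\psi_U$ consists of $\log R(A)$ for the patches $A\subseteq U$, and of $\mathcal O(|U|)$ terms $\log(1-\mu)$ and $-\log(1-\lambda^\ell)$. It depends only on the data in $U$ and at its neighbours.

Now $R(A)$ is the probability of a nonempty event in $\mathcal O(|A|)$ Bernoulli variables. Its derivatives of order $k\le 3$ are at most $(B|A|)^kR(A)$ in modulus, and $R(A)\ge\mathrm e^{-B|A|}$. Hence $|\partial^\alpha\psi_U|\le B|U|^3$.

For arbitrary data $y,y'$, let $T$ consist of the vertices where they differ, together with their neighbours. Heavy components that avoid $T$ contribute equally for $y$ and $y'$. Using Lemma~\ref{l:site} repeatedly for $\bar y$ and $\bar y'$, we obtain
\begin{equation}\label{e:lip}
|\partial^\alpha\log p_\theta(y)-\partial^\alpha\log p_\theta(y')|\le B\sum_{j\in T}\big(1+|U_y(j)|^3+|U_{y'}(j)|^3\big).
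\end{equation}
The entirely blank data have probability $\prod_\ell(1-\lambda^\ell)^{n_I}$. Taking them as $y'$ and using Lemma~\ref{l:heavy} proves the first claim.

For the second claim, resample one seed variable at $i$ or one edge $ii'$. This gives data $Y'$ with the same law as $Y$. Consider the configuration in which the resampled variable is zero. Colour $\ell$ can change only on its clusters $C(i)$ or $C(i')$, and only on one that has no seed of colour $\ell$. Given the edges, a cluster of size $s$ has this property with probability at most $(1-\delta)^{s-1}$. Therefore $\P_0(j\in T)\le B\mathrm e^{-b|i-j|}$, whatever the value of $\mu$.

By the inequalities of Minkowski and H\"older and by Lemma~\ref{l:heavy}, the right-hand side of~\eqref{e:lip} has $L^2$ norm at most
\[
B\sum_j\P_0(j\in T)^{1/4}\le B.
\]
The classical Efron--Stein inequality, applied to the $\mathcal O(n_I)$ independent seeds and edges, finishes the proof.
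\end{proof}

\begin{proof}[Proof (Lemma~\ref{l:KL})]
The left-hand side is a relative entropy, so it does not increase when we keep only one colour. It suffices to prove the bound for each pair $(\lambda^\ell,\mu)$ separately. We therefore take $n_c=1$ and write $q=1-\lambda$.

A \emph{claw} is a vertex together with three pairwise non-adjacent neighbours. Since $|\Delta I|/n_I\to0$, we can choose $bn_I$ disjoint, mutually non-adjacent claws whose vertices all have degree $D$ in $G$. Condition on the data outside these claws. Call a claw \emph{insulated} if all its outside neighbours are blank. This has probability at least $b$, since it happens when those neighbours are isolated and unseeded.

By~\eqref{e:lik}, the insulated claws are conditionally independent of each other and of the other claws. They have a common law $\nu_\theta$. The chain rule and Pinsker's inequality bound the relative entropy from below by $bn_I|\nu_\theta-\nu_{\theta_0}|^2$.

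It remains to recover $\theta$ from $\nu_\theta$. For $k=0,\dots,3$, let $W_k$ be the probability that exactly the centre and $k$ specified leaves are coloured, divided by the probability that the claw is blank. Such a star has $D+k(D-2)$ boundary edges, and
\[
R=\big(\mu+(1-\mu)\lambda\big)^k-q\big(\mu q+(1-\mu)\lambda\big)^k.
\]
Consequently $W_k=(1-\mu)^D(q^{-1}\rho^k-\sigma^k)$, where
\[
\rho:=(1-\mu)^{D-2}\,\frac{\mu+(1-\mu)\lambda}{q}\;>\;\sigma:=(1-\mu)^{D-2}\,\frac{\mu q+(1-\mu)\lambda}{q}.
\]
We have $W_1^2-W_0W_2=q^{-1}(1-\mu)^{2D}(\rho-\sigma)^2>0$. So the two equations
\[
W_{k+2}=(\rho+\sigma)W_{k+1}-\rho\sigma W_k\qquad(k=0,1)
\]
determine $\rho$ and $\sigma$ as smooth functions of $(W_k)$. Then $W_0$ and $W_1$ determine $(1-\mu)^D$ and $q$ smoothly. Thus $\theta\mapsto\nu_\theta$ is an injective immersion, and compactness gives $|\nu_\theta-\nu_{\theta_0}|\ge b|\theta-\theta_0|$.
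\end{proof}

\begin{proof}[Proof (Theorem~\ref{th:mle})]
The matrix $\J$ is the Hessian at $\theta_0$ of the relative entropy in Lemma~\ref{l:KL}. That lemma and Lemma~\ref{l:conc} give $bn_I\,\mathrm{Id}\preceq\J\preceq Bn_I\,\mathrm{Id}$. Lemma~\ref{l:conc} also gives, uniformly on $\Theta$,
\begin{equation}\label{e:hess}
\nabla^2\Lambda(\theta)=-\J+\mathcal O_\P(n_I^{1/2})+|\theta-\theta_0|\,\mathcal O_\P(n_I).
\end{equation}
Taylor's formula now yields~\eqref{e:LAN}.

The exponential of the left-hand side of~\eqref{e:LAN} is the conditional expectation, given $Y$, of the likelihood ratio of $(X,\omega)$. The latter has mean one and second moment $(1+\mathcal O(1/n_I))^{\mathcal O(n_I)}=\mathcal O(1)$. These exponentials are therefore uniformly integrable. The vectors $Z$ have mean zero and identity covariance, so they are tight. Any subsequential limit $Z_\infty$ satisfies $\E\exp(t\cdot Z_\infty-|t|^2/2)=1$ for all $t$, and is thus standard normal. This proves Part~1.

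By Lemma~\ref{l:conc}, $(\Lambda-\E_0\Lambda)/n_I$ tends to zero in probability at every $\theta$, and its Lipschitz constant is $\mathcal O_\P(1)$. The convergence is therefore uniform on $\Theta$. By Lemma~\ref{l:KL}, every estimator which maximises $\Lambda$ up to $o_\P(n_I)$ is consistent. In particular $\nabla\Lambda(\hat\theta)=0$ with probability tending to one. On this event \eqref{e:hess} gives
\[
\nabla\Lambda(\theta_0)=(\J+o_\P(n_I))(\hat\theta-\theta_0),\qquad
2\big(\Lambda(\hat\theta)-\Lambda(\theta_0)\big)=|Z|^2+o_\P(1).
\]
This proves Part~2.

By Lemma~\ref{l:heavy}, with probability tending to one every heavy component has at most $B\log n_I$ vertices. The terms $\psi_U$ in~\eqref{e:split} can then be found in polynomial time by summing~\eqref{e:R}. Theorem~\ref{th:var} approximates the remaining term, and taking medians of repeated runs makes its failure probability as small as needed.

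We can thus evaluate $\Lambda$ within $1/n_I$ at all points of a grid of mesh $n_I^{-2}$ in $\Theta$. The best grid point $\tilde\theta$ has $\Lambda(\hat\theta)-\Lambda(\tilde\theta)=o_\P(1)$, so it is consistent. Expanding around $\hat\theta$ with~\eqref{e:hess} gives $n_I|\tilde\theta-\hat\theta|^2=o_\P(1)$.
\end{proof}

\section{Hardness with three colours}\label{s:three}

An instance of three-dimensional matching has three classes of $k$ elements each, and a family of triples with one element from each class. A \emph{matching} is a set of disjoint triples. We assume that every element is in at most three triples. Petrank~\cite{Petrank} proved that, for some $\varepsilon>0$, it is NP-hard to distinguish instances that have a matching of size $k$ from instances in which every matching has size at most $(1-\varepsilon)k$.

\begin{proof}[Proof (Theorem~\ref{th:hard})]
\emph{The graph.} We use a local replacement of the kind familiar from partition into paths of length two~\cite{GJ}. Take one vertex for each element. For each triple $(u_1,u_2,u_3)$, add nine vertices $v_j,w_j,z_j$ and the edges
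\[
u_jv_j,\quad v_jw_j,\quad v_jz_j\quad(j=1,2,3),\qquad z_1z_2,\quad z_2z_3.
\]
The degrees are at most three, $n_I\le30k$ and $n_p\le33k$. Give the elements of class $j$ and the vertices $z_j$ type $j$. Give $v_j$ and $w_j$ the other two types.

\emph{The seeding.} Fix a rational $\mu>0$ with $\mu^{\varepsilon/12}\le2^{-137}$. Let $\gamma(C)$ be the probability that $C$ contains seeds of all colours. We arrange that
\begin{equation}\label{e:gamma}
\gamma(C)\le\mu\ \text{ if }|C|\le2,\qquad\gamma(C)\ge1/2\ \text{ if $C$ contains all three types.}
\end{equation}
In model~(a), let $\lambda_i^\ell=1-\mu/2$ if $i$ has type $\ell$, and $\lambda_i^\ell=\mu/2$ otherwise. A set of at most two vertices misses a type, and $(1-\mu/2)^3\ge1/2$, so \eqref{e:gamma} holds.

In model~(b), take an integer $s\ge\log(1/\mu)$, and use $4s^3$ colours with seeding probability $1-1/(2s)$. Then $\gamma(C)=(1-(2s)^{-|C|})^{4s^3}$. This is at most $\mathrm e^{-s}$ for $|C|\le2$ and at least $1/2$ for $|C|\ge3$.

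\emph{The weights.} In the sum $p(y)$, a configuration has weight $\mu^{|\omega|}(1-\mu)^{n_p-|\omega|}\prod_C\gamma(C)$. A matching of size $k$ gives a configuration as follows. For a triple in the matching, form the clusters $\{u_j,v_j,w_j\}$ and $\{z_1,z_2,z_3\}$. For any other triple, form the clusters $\{z_j,v_j,w_j\}$. Each cluster has two edges and all three types. The weight is therefore at least
\[
W_*:=\mu^{2n_I/3}\,2^{-43k}.
\]
In a general configuration, call a vertex a \emph{defect} if its cluster does not have size three. A cluster of size $j$ contributes at most $\mu^{j-1}\gamma(C)$. This is at most $\mu^2$ for $j=3$, and at most $\mu^{3j/4}$ otherwise. A configuration with $M$ defects thus has weight at most $\mu^{2n_I/3+M/12}$. Consequently, the total weight of configurations with at least $\varepsilon k$ defects is at most
\begin{equation}\label{e:bad}
2^{33k}\,\mu^{2n_I/3}\,2^{-137k}=2^{-61k}W_*.
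\end{equation}

\emph{Decoding.} Say that a triple is \emph{selected} if its three sets $\{u_j,v_j,w_j\}$ are clusters. The selected triples form a matching. We claim that there are at least $k-M$ of them.

Let $u$ be an element which is not a defect, and suppose that no triple containing $u$ has a defect among its nine added vertices. The cluster of $u$ contains the vertex $v_j$ of some triple with $u_j=u$. In this triple, the cluster of each leaf $w_m$ is either $\{u_m,v_m,w_m\}$ or $\{z_m,v_m,w_m\}$. For $m=j$ it is the former. The cluster of $z_j$ then contains no $v_m$, so it equals $\{z_1,z_2,z_3\}$. This forces the triple to be selected.

Each defect excludes at most three elements from this argument. At least $3k-3M$ elements are therefore covered, which proves the claim.

If all matchings have size at most $(1-\varepsilon)k$, every configuration has at least $\varepsilon k$ defects, and $p(y)\le2^{-61k}W_*$. If there is a matching of size $k$, then $p(y)\ge W_*$. Since $2^{61k}>2^{2n_I}$, an approximation within a factor $2^{n_I}$ distinguishes the two cases.

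\emph{Failure of the variance inequality.} There are arbitrarily large cubic bipartite expanders. Their sides have size $k$, and every set of $s\le k/2$ vertices on one side has at least $(1+\eta)s$ neighbours, for a fixed $\eta>0$. Split the edges of such a graph into three perfect matchings. Take its edges as elements and its vertices as triples. Matchings of triples are then independent sets, and each side is a matching of size $k$.

Suppose an independent set has $s$ vertices on one side and $s'\in[s,s+3]$ on the other. Regularity gives $s+s'\le k$, so $s\le k/2$, and expansion gives $(1+\eta)s+s'\le k$. Hence $s+s'\le2k/(2+\eta)+3$. We may decrease $\varepsilon$ at the outset so that this is at most $(1-\varepsilon)k$ for large $k$.

Let $\Sigma(\omega)$ be the number of selected triples on the first side minus the number on the second, and let $F:=\mathbf 1\{\Sigma>0\}$. Each value of $F$ has $\pi_y$-probability at least $W_*/p(y)$, so $\Var_yF\ge W_*/(2p(y))$. A flip creates or destroys at most three clusters in total, so it changes $\Sigma$ by at most three. By the decoding bound and~\eqref{e:bad},
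\[
\sum_e\E_y[\Var_eF]\le n_p\,\pi_y(|\Sigma|\le3)\le n_p\,2^{-61k}\,W_*/p(y).
\]
Any admissible constant in~\eqref{e:ES} is therefore at least $2^{61k}/(2n_p)>2^{n_I}$.
\end{proof}

\section{Discussion and open problems}\label{s:disc}

For one colour, $R(A)$ is the all-terminal reliability of the patch with a source vertex added. Guo and Jerrum~\cite{GuoJerrum} gave a randomised approximation scheme for reliability, so polynomial-time approximation was already available in that case. A recent preprint~\cite{RC} obtains a zero-free polydisc for the related random-cluster model with $0<q<1$ in a field, using~\cite{ScottSokal}. These results concern a single matroid. Two colours require the same open edges to be spanning in two matroids at once. Inference from the vertex set of a single percolation cluster is studied in~\cite{BGZ}.

The method of Lemma~\ref{l:bochner} is that of Boudou, Caputo, Dai~Pra and Posta~\cite{BCDP}. We also recall announcements from 2026, by OpenAI and by X.~Chen and K.~Liu, of approximation schemes for common bases of two matroids, the latter through a Bochner argument for a product of two weights. We have not been able to check these attributions, and we use neither work. We claim no priority for the abstract device, and the existence of an approximation scheme for two colours may also follow from those works. Sections \ref{s:corr} and~\ref{s:mle} need the stronger statement~\eqref{e:ES}, with a constant independent of the graph.

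For partially observed Gibbs fields, consistency of maximum likelihood was proved by Comets and Gidas~\cite{CG}. Finer results are harder because conditioning on the data can create a phase transition even for independent hidden variables, as Rebeschini and van Handel showed~\cite{RvH}. Theorem~\ref{th:var} excludes this for two colours and every dataset. Proposition~\ref{p:gibbs} contrasts with the divide and colour model, in which a cluster's colour does not depend on its size and the Gibbs property can fail~\cite{Haggstrom}.

We have not determined the threshold number of colours under \emph{uniform} seeding. Theorem~\ref{th:var} and Theorem~\ref{th:hard}(b) show that a graph-independent variance inequality first fails at some finite number which is at least three. Uniform three-colour data with large heavy patches are covered by neither result. The graphs in Theorem~\ref{th:hard} are not claimed to embed in a lattice, so a stronger positive result may hold for planar patches. Finally, Lemma~\ref{l:KL} identifies $\theta$ from the full data. It does not settle the conjecture of~\cite{BM} that two particular moments per colour suffice.

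\end{document}
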